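# A sharp threshold for the semi-smooth Newton method on randomly rotated linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semi-smooth Newton method without safeguards on a Linear Complementarity Problem (LCP) written in a uniformly random orthonormal basis. The matrix is positive definite, symmetric or not, and its conditioning is bounded independently of the dimension $n$. The starting active set is random, or is given by the signs of a vector from a class that rotates with the data. As $n\to\infty$, the limiting behaviour depends on the matrix only through $\sigma^2$, the mean squared singular value of its trace-free Cayley transform. We prove that there is a universal threshold $\sigma_c$ with $0.819<\sigma_c^2<0.821$. For $\sigma<\sigma_c$ and each such start, the method finds the exact solution in $O(\log\log n)$ iterations with probability tending to one. For $\sigma\ge\sigma_c$ and one explicit start, more than 24% of the variables are infeasible after any fixed number of iterations. For $\sigma^2\ge0.821$ this holds for each start in the class. In the latter range we also show, for one nonsymmetric ensemble and a random start, that the failure lasts for $\sqrt n/\log n$ iterations.

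**Key words.** semismooth Newton methods, block principal pivoting, linear complementarity problem, average-case analysis, phase transition.

## 1 Introduction

For an $n\times n$ matrix $Q$ and $q\in\mathbb R^n$, the Linear Complementarity Problem (LCP) asks for $x,\alpha\in\mathbb R^n$ with

$$Qx+q=\alpha,\qquad x^\top\alpha=0,\qquad x\ge0,\ \alpha\ge0. \tag{1}$$

We consider positive definite matrices, which need not be symmetric. They are P-matrices, so (1) has exactly one solution [6].

The semi-smooth Newton method (SN-method) guesses the active set, solves one linear system and exchanges all infeasible variables [3, 9, 11, 12]. In experiments it tends either to stop almost at once or to fail. Hungerländer, Júdice and Rendl [10, Table 8] report about five linear systems on well-conditioned random problems with up to 10000 variables. They also report failure in every trial on three classes of ill-conditioned problems. They give a recursive safeguard, and they list conditions for finite convergence of the original method as a topic for further research.

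In this paper we find the exact condition for large problems in a random basis, with conditioning bounded independently of $n$. It involves an average $\sigma^2$ over the spectrum, and its critical value $\sigma_c^2\approx0.82$ is the same for symmetric and nonsymmetric matrices.

- For $\sigma<\sigma_c$, and each admissible start in the sense of Subsection 2.1, the method stops within $O(\log\log n)$ iterations with high probability (Theorem 9a).
- For $\sigma\ge\sigma_c$ there is an admissible start from which the proportion of infeasible variables exceeds $0.24$ at every fixed iteration, with high probability. For $\sigma^2\ge0.821$ every admissible start behaves in this way (Theorem 9b).
- For one nonsymmetric ensemble with $\sigma^2\ge0.821$ and a random start, this proportion persists for $\sqrt n/\log n$ iterations (Theorem 10).

The proof follows the number of infeasible variables, which underlies the merit functions of [10, 11]. Its limit is governed by a deterministic recursion for the correlations between all pairs of iterates. The main work is to show that this recursion has a single threshold.

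Section 2 introduces the model, reviews earlier work and gives examples. We derive the recursion in Section 3 and locate its threshold in Section 4. Section 5 draws the consequences for the SN-method, and Section 6 concludes.

**Notation:** We write $\mathcal N=\{1,\dots,n\}$, and index subvectors and submatrices by subsets of $\mathcal N$. Vector norms are normalized: $\langle y,z\rangle=y^\top z/n$ and $\|z\|^2=\langle z,z\rangle$, with subvectors padded by zeros. Matrix norms are spectral norms, and $\operatorname{sgn}0=-1$. "With high probability" means with probability tending to one as $n\to\infty$. We write $y\approx z$ if $\|y-z\|\to0$ in probability.

## 2 The SN-Method on Randomly Rotated Problems

### 2.1 Basic Notation and Description

Let $\mathcal A\subseteq\mathcal N$ be an active set and $\mathcal I$ its complement. One iteration solves $Qx+q=\alpha$, $x_{\mathcal A}=0$, $\alpha_{\mathcal I}=0$, and then sets

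$$\mathcal A\leftarrow\{i\in\mathcal A:\alpha_i\ge0\}\cup\{i\in\mathcal I:x_i\le0\}.$$

An index is **infeasible** if $x_i<0$ or $\alpha_i<0$. The method stops when there is none.

Fix $\kappa\ge1$. For each $n$ let $Q_0,q_0$ satisfy

$$x^\top Q_0x\ge x^\top x\ \text{ for all }x,\qquad\|Q_0\|\le\kappa,\qquad q_0\ne0. \tag{2}$$

We put $Q=OQ_0O^\top$ and $q=Oq_0$, where $O$ is uniform on the orthogonal group. Random data independent of $O$ are covered by conditioning. Define

$$S=(Q+\tau I)^{-1}(Q-\tau I)=OS_0O^\top,\qquad c=-2\tau(Q+\tau I)^{-1}q=Oc_0.$$

An eigenvalue $\mu$ of $Q$ contributes $\operatorname{Re}\frac{\mu-\tau}{\mu+\tau}$ to $\operatorname{tr}S$. This decreases strictly in $\tau>0$ and vanishes at $\tau=|\mu|$. We choose the unique $\tau\in[1,\kappa]$ with $\operatorname{tr}S=0$, and assume

$$\tfrac1n\operatorname{tr}(S^\top S)\to\sigma^2\in(0,1). \tag{3}$$

Since $\|(Q+\tau I)x\|^2-\|(Q-\tau I)x\|^2\ge4\tau\|x\|^2$, we have $\|S\|\le s:=\sqrt{1-\kappa^{-2}}<1$. Positive scaling of $q$ does not affect the active sets, so we take $\|c\|^2=1-\sigma^2$.

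Let $D$ be diagonal with entries $1$ on $\mathcal I$ and $-1$ on $\mathcal A$. Then $z=\tau x-\alpha$ equals $z(D):=(I+SD)^{-1}c$, and the SN-method becomes

$$z^{k+1}+SD_kz^{k+1}=c,\qquad D_k=\operatorname{diag}(\operatorname{sgn}z^k). \tag{4}$$

This is the generalized Newton iteration for an absolute value equation [14].

A start is **admissible** if $z^0=Oy_0$, where $y_0$ is independent of $O$, $\|y_0\|\to1$, and the cosine between $y_0$ and $c_0$ tends to some $\eta\in[0,1]$. The main examples are:

- a uniformly random active set, with $\eta=0$;
- the set $\{i:q_i\ge0\}$, reached in one iteration from $\mathcal A=\mathcal N$, along any subsequence on which the cosine converges;
- the **canonical start** $\{i:c_i\le0\}$, with $\eta=1$.

If $R$ is orthogonal and commutes with $D$, replacing $O$ by $RO$ replaces $z(D)$ by $Rz(D)$. Given their norms, $z(D)_{\mathcal I}$ and $z(D)_{\mathcal A}$ are therefore uniform on spheres. Moreover,

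$$Q_{\mathcal I,\mathcal I}x_{\mathcal I}=-q_{\mathcal I},\qquad (Q^{-1})_{\mathcal A,\mathcal A}\alpha_{\mathcal A}=(Q^{-1}q)_{\mathcal A}, \tag{5}$$

and $q$ and $Q^{-1}q$ have uniform directions. Hence almost surely no $z(D)$ has a zero entry. The infeasible indices of iteration $k$ are then those at which $z^k$ and $z^{k-1}$ differ in sign.

### 2.2 Review of Related Results

Global convergence is known for M-matrices and their small perturbations [9], under diagonal dominance [12], and under a small-norm condition for absolute value equations [14]. Cycles occur from order three on, even for symmetric positive definite matrices [2, 7]. The safeguards in [7, 10, 11] ensure termination. The rapid convergence on typical data remains an empirical observation in recent work such as [17].

For pivoting methods that exchange one variable at a time, average-case bounds go back to Adler and Megiddo [1] and Todd [19]. We use the sign invariance underlying those results in Lemma 8.

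Section 3 uses Gaussian conditioning [4, 16]. Orthogonality of the nonlinearity to the earlier Gaussian fields is known to remove memory terms in message passing algorithms, see [8]. Here that orthogonality follows from parity. Celentano et al. [5] construct limiting recursions in Hilbert space for implicit iterations with Gaussian matrices. Li and Wei [13] represent a growing number of iterates by Gaussian vectors, as we do in Subsection 5.2. The failure we find resembles the chaotic phase of random neural networks [18]. None of these works determines a convergence threshold for the SN-method.

### 2.3 Examples

The following examples show what the threshold of Theorem 9 means in concrete cases.

**Example 1** Let $Q$ be symmetric with condition number $\kappa$. The eigenvalues of $S$ have mean zero and lie in $[-\beta,\beta']$, where $\operatorname{artanh}\beta+\operatorname{artanh}\beta'=\frac12\log\kappa$. Thus
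$$\sigma^2\le\beta\beta'\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$
Every spectrum with $\kappa\le400$ is below the threshold. Two eigenvalues of equal multiplicity with ratio at least $415$ are above it. For geometrically spaced eigenvalues, $1-\sigma^2=\frac4{\log\kappa}\tanh\frac{\log\kappa}4$, and the threshold is reached only between $\kappa=10^9$ and $10^{10}$.

**Example 2** Consider nonnegative least squares with $Q=X^\top X/m+\varepsilon I$ and $q=-X^\top y$. Here $X$ is a standard Gaussian $m\times n$ matrix, $m/n\to\delta$, and $y\ne0$ is fixed. The Marchenko–Pastur equation gives
$$\tau=\varepsilon+\frac{2\delta\tau}{1+2\delta\tau},\qquad\frac{\sigma^2}{1+\sigma^2}=\frac{\delta}{(1+2\delta\tau)^2}.$$
As $\varepsilon\to0$, $\sigma^2$ tends to $1/(4\delta-1)$ for $\delta\ge\frac12$ and to $\delta/(1-\delta)$ for $\delta\le\frac12$. For small fixed $\varepsilon>0$, the problem is below the threshold if $\delta\le0.45$ or $\delta\ge0.56$. It is above the threshold if $0.46\le\delta\le0.55$.

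## 3 The Limiting Recursion

### 3.1 A Gaussian Model of the Iteration

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables with closed linear span $H$. Choose an orthonormal basis $\varphi_3,\varphi_4,\dots$ of the square integrable functions that are even under $\xi\mapsto-\xi$, such that $\varphi_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. A suitable enumeration of the Hermite products of even degree does this. Define an isometry $W$ into $H$ by $W\varphi_j=\xi_j$, and put

$$Z_0=\eta\xi_1+\sqrt{1-\eta^2}\,\xi_2,\qquad Z_{k+1}=\sqrt{1-\sigma^2}\,\xi_1-\sigma W\big(\operatorname{sgn}(Z_k)Z_{k+1}\big). \tag{6}$$

The argument of $W$ is even. The second equation is a contracting fixed point equation in $H$, so it determines $Z_{k+1}$ uniquely and continuously in $\sigma$. Taking norms gives $\mathbb EZ_k^2=1$.

Let $\rho_{k,l}=\mathbb EZ_kZ_l$ and

$$\lambda=\frac{\pi(1-\sigma^2)}{2\sigma^2},\qquad\gamma=\eta\sqrt{1-\sigma^2}.$$

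Then $\rho_{k,0}=\gamma$ for $k\ge1$. For $k>l\ge0$ we call $k-l$ the **lag** and abbreviate

$$\rho=\rho_{k,l}=\cos\theta,\quad\rho'=\rho_{k+1,l+1},\quad A=\rho_{k+1,k},\quad B=\rho_{l+1,l},\quad u=\rho_{k+1,l},\quad v=\rho_{k,l+1}.$$

Taking inner products in (6) gives

$$\lambda(1-\rho')=\pi\,\mathbb E\big[Z_{k+1}Z_{l+1}\mathbf 1(Z_kZ_l<0)\big]. \tag{7}$$

A **configuration** is any quadruple of jointly Gaussian standard variables that satisfies (7). Both sides are continuous in the correlations, so limits of configurations are configurations. If $\rho'<1$, then $\theta>0$.

**Lemma 1** *For $0<\theta<\pi$ and $t=\tan(\theta/2)$, equation (7) is equivalent to*

$$\lambda(1-\rho')=\theta\rho'-\Phi,\qquad\text{that is,}\qquad\rho'=\frac{\lambda+\Phi}{\lambda+\theta}, \tag{8}$$

*where*

$$\begin{aligned}\Phi=\Phi_\theta(A,u;B,v)&=\tfrac t2(A+u)(B+v)+\tfrac1{2t}(A-u)(B-v)=\frac{A(B-\rho v)+u(v-\rho B)}{\sin\theta}\\&=AB\sin\theta+\frac{(u-\rho A)(v-\rho B)}{\sin\theta}=uv\sin\theta+\frac{(A-\rho u)(B-\rho v)}{\sin\theta}.\end{aligned} \tag{9}$$

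*At lag one, $\Phi=u\sin\theta$.*

*Proof.* Let $e_\pm$ be the normalizations of $Z_k\pm Z_l$. In their plane, $\{Z_kZ_l<0\}$ is a double wedge of angle $\theta$ around the $e_-$ axis. It has probability $\theta/\pi$. By polar coordinates, the integrals of $e_\pm^2$ over it are $(\theta\mp\sin\theta)/\pi$, and that of $e_+e_-$ is zero.

The coordinates of $Z_{k+1}$ along $e_\pm$ are $\frac{A+u}{2\cos(\theta/2)}$ and $\frac{A-u}{2\sin(\theta/2)}$. Those of $Z_{l+1}$ are $\frac{B+v}{2\cos(\theta/2)}$ and $\frac{v-B}{2\sin(\theta/2)}$. The remaining components are independent of the wedge. This gives the first expression in (9), and the others follow by expansion. At lag one, $v=1$ and $B=\rho$. ∎

### 3.2 Convergence to the Model

Suppose that $O$ has been revealed on a subspace $V$ by adaptively chosen products with $O$ and $O^\top$. Conditionally, $O$ is a uniform isometry from $V^\perp$ to $(OV)^\perp$. The image of a new unit vector in $V^\perp$ can therefore be realized by projecting a fresh standard Gaussian vector $h$ onto $(OV)^\perp$ and normalizing. In particular, if $\dim V$ and $\|y\|$ are bounded and $P_V$ is the projection onto $V$, then

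$$P_Vy\approx0\quad\Longrightarrow\quad Oy\approx\|y\|h. \tag{10}$$

The same holds for $O^\top$.

**Theorem 2** *Assume (2), (3) and an admissible start. For each fixed $k\ge1$, in probability,*
$$\|z^k-z^{k-1}\|^2\to2(1-\rho_{k,k-1}),$$
*and the proportion of infeasible indices in iteration $k$ tends to $\frac1\pi\arccos\rho_{k,k-1}$.*

*Proof.* Fix $M$. For vectors $h_1,\dots,h_M$ and a function $F$ of $\xi_1,\dots,\xi_M$, let $F[h]$ be the coordinatewise evaluation. We construct independent standard Gaussian vectors with

$$c\approx\sqrt{1-\sigma^2}\,h_1,\qquad z^0\approx Z_0[h],\qquad S\varphi_j[h]\approx\sigma h_j\quad(3\le j\le M). \tag{11}$$

For $h_1,h_2$, apply (10) to an orthonormal pair whose span contains $c_0$ and $y_0$.

Before step $j$, the space $OV$ is spanned by the images of this pair and by $\varphi_i[h]$ and $S\varphi_i[h]$ for $i<j$. Even functions are orthogonal to linear ones. By the law of large numbers, the Gram matrix of these vectors and $\varphi_j[h]$ therefore tends to a nonsingular diagonal matrix. So (10) gives $O^\top\varphi_j[h]\approx h'$ with a fresh Gaussian vector $h'$.

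Now $\|S_0h'\|\to\sigma$ by (3), $\langle h',S_0h'\rangle\to0$ because $\operatorname{tr}S_0=0$, and $P_VS_0h'\approx0$ by independence. A second use of (10) proves (11).

Write $y\simeq z$ if $\|y-z\|\to0$ in probability when first $n\to\infty$ and then $M\to\infty$. Truncate $Z_j$ to its first $M$ coordinates, and let $\zeta^j$ be the evaluation of this truncation at $h$. The truncations converge in $L^2$, and so do the corresponding products $\operatorname{sgn}(Z_j)Z_{j+1}$. Expanding in the $\varphi_i$, we obtain from (6) and (11)
$$\zeta^{j+1}+S\operatorname{diag}(\operatorname{sgn}\zeta^j)\zeta^{j+1}\simeq c.$$

Suppose $z^j\simeq\zeta^j$. Since $Z_j$ has no atom at zero, their signs differ on a vanishing proportion of indices. The empirical fourth moments of $\zeta^{j+1}$ are bounded, so $(I+SD_j)\zeta^{j+1}\simeq c$. As $\|(I+SD_j)^{-1}\|\le1/(1-s)$, we get $z^{j+1}\simeq\zeta^{j+1}$. Both claims follow by induction and the law of large numbers. ∎

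## 4 The Threshold of the Recursion

We compare (8) with arrays of correlations that depend only on the lag. If the recursion does not converge, its lower limits form such an array and satisfy a system of inequalities. Conversely, a solution of these inequalities bounds the recursion from above.

### 4.1 Barriers and the Critical Value

For $\rho=\cos\theta\in[0,1)$ put $g_\lambda(\rho)=\theta\cot\theta-\lambda\tan(\theta/2)$. This increases in $\rho$ and decreases in $\lambda$. A sequence $1=m_0>m_1\ge m_2\ge\dots\ge0$ is a **barrier for $\lambda$** if, with $a=m_1$,

$$g_\lambda(m_d)\ge a^2+\frac{(m_{d+1}-am_d)(m_{d-1}-am_d)}{1-m_d^2}\qquad(d\ge1). \tag{12}$$

By (9), this says that $\theta m_d-\Phi_\theta(a,m_{d+1};a,m_{d-1})\ge\lambda(1-m_d)$ at $\theta=\arccos m_d$. We define

$$\lambda_c=\sup\{\lambda:\text{a barrier for }\lambda\text{ exists}\},\qquad\sigma_c^2=\frac{\pi}{\pi+2\lambda_c}. \tag{13}$$

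Table 1 gives two barriers. The first shows that $\lambda_c\ge\lambda_0:=0.3435$.

| $\lambda$ | $m_1$ | $m_2$ | $m_d$, $d\ge3$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|---|---|
| 0.3435 | 0.63 | 0.5577 | 0.544 | 0.55773 > 0.55770 | 0.47487 > 0.47482 | 0.45880 > 0.45836 |
| 0.31 | 0.49 | 0.41 | 0.41 | 0.41374 > 0.41000 | 0.31567 > 0.31277 | 0.31567 > 0.29266 |

Table 1: Two barriers and both sides of (12). For $d>3$ the right side is at most its value for $d=3$.

With $b=m_2$ and $r=\lim m_d$, every barrier satisfies

$$\text{(i) } b\le g_\lambda(a),\qquad\text{(ii) } a^2+\frac{r^2(1-a)^2}{1-r^2}\le g_\lambda(r),\qquad\text{(iii) } a(a+r)\le(1+b)g_\lambda(b).$$

**Lemma 3** *Let $\lambda\ge\lambda_0$ and $0\le r\le b\le a<1$.*

a) *(i) implies $a\ge(1+9r)/10$.*

b) *(i) and (ii) imply $b-r\le0.021$ and $ar\ge b(1+9b)/10$.*

c) *(i)–(iii) imply $a\le0.714$, $b\le0.652$, $r\ge0.43$ and $\lambda<0.347$.*

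*Proof.* Write $g=g_{\lambda_0}$. We have $\theta\cot\theta=\int_0^\infty\rho/(\cosh y+\rho)\,dy$. As a function of $\rho$, this is concave, has positive third derivative, and has slope $2/3$ at $1$. Hence

$$1-g(\rho)\ge(\tfrac23+\lambda_0/\sin\theta)(1-\rho). \tag{14}$$

The third derivative of $-\tan(\theta/2)$ with respect to $\rho$ is a positive multiple of $1-2\rho+2\rho^2$. So $g''$ increases. Consequently, a tangent that lies above $g$ at $0.92$ lies above it on $[0,0.92]$.

The values of $(g,g')$ are $(0.500763,1.15406)$ at $0.58$ and $(0.591263,1.11065)$ at $0.66$, while $g(0.92)<0.876$. Thus, on $[0,0.92]$,
$$g(\rho)\le\ell_1(\rho):=1.154\rho-0.1685,\qquad g(\rho)\le\ell_2(\rho):=1.1107\rho-0.1417.$$

a) For $a\le0.92$ use $r\le\ell_2(a)$. For $a>0.92$, (14) gives $r\le\bar r:=1-1.54(1-a)$.

b) If $a>0.92$, then $\bar r>0.876$. Now (ii) and (14) give $a^2\le g(\bar r)\le1-2.1(1-a)<a^2$, a contradiction. So $a\le0.92$.

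The left side of (ii) equals $r^2+(a-r^2)^2/(1-r^2)$, which is at least $a-(1-r^2)/4$. Therefore

$$a\le g_\lambda(r)+(1-r^2)/4. \tag{15}$$

Using $\ell_1$ here and $b\le\ell_2(a)$, we find
$$b-r\le-0.0511+0.2818r-0.2776r^2\le\min(0.021,\,0.05r).$$
Also $a\ge0.9b+0.127$. Hence $ar\ge0.9b(b-0.021)+0.127\cdot0.95b\ge0.9b^2+0.1b$.

c) Put $\varepsilon=(\lambda-\lambda_0)\sqrt{(1-a)/(1+a)}$, so that $g_\lambda\le g-\varepsilon$ on $[0,a]$. From (15) and $-r^2/4\le0.0841-0.29r$ we get $r\ge(a-0.1656+\varepsilon)/0.864$. By (i) and (iii),
$$a(a+r)\le(1+\ell_2(a))\big(\ell_1(\ell_2(a))-2.154\varepsilon\big).$$
Expanding gives
$$\big(2.154(1+\ell_2(a))+1.157a\big)\varepsilon\le-0.73377a^2+0.92302a-0.28497.$$
The right side is at most $0.00531$, and it is negative outside $[0.543,0.714]$. This gives the bounds on $a$, $b$ and $r$. It also gives $\lambda-\lambda_0\le0.00531/(3.77\cdot0.408)<0.0035$. ∎

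We conclude that

$$0.3435\le\lambda_c\le0.347,\qquad0.819<\sigma_c^2<0.821. \tag{16}$$

Since $a\le0.714$, a pointwise limit of barriers provides a barrier for $\lambda_c$ itself.

### 4.2 Convergence Argument for $\lambda>\lambda_c$

The right side of (8) is not monotone in the correlations. The next lemma shows that the configurations violating the comparison we need cannot occur for $\lambda\ge\lambda_0$.

**Lemma 4 (Comparison from below)** *Let $\lambda\ge\lambda_0$, $0\le u_0\le m\le v_0\le a<1$ and $au_0\ge m(1+9m)/10$. If some configuration satisfies*
$$\rho'=m,\qquad\rho\ge m,\qquad A,B\ge a,\qquad u\ge u_0,\qquad v\ge v_0,$$
*then $g_\lambda(m)\ge a^2+(u_0-am)(v_0-am)/(1-m^2)$.*

*Proof.* We have $0<\theta\le\theta_0:=\arccos m$. Put $\Phi_0(\theta)=\Phi_\theta(a,u_0;a,v_0)$, and define
$$p_0=\sqrt{\tfrac{m(1+9m)}{10}}\ge m,\qquad w_0=\sqrt{\tfrac{1+m}2-p_0^2},\qquad f(p,w)=\sin\theta\,\big[(p^2-w^2)\cos\theta+2pw\sin\theta\big].$$

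**Step 1.** We show that one of the following holds:

- (A) $\Phi\ge\Phi_0(\theta)$;
- (B) $\theta<\pi/2$ and $\Phi\ge m^2\tan\theta$;
- (C) $\Phi\ge f(p_0,w_0)$ and $p_0\tan\theta\le w_0$.

If $\rho=0$, then (A) holds, so let $\rho>0$. Call a pair $(B,v)$ *inner* if $B\ge\rho v$ and $v\ge\rho B$. By (9), $\Phi$ is then nondecreasing in both entries of the other pair.

*Case 1: one pair is inner.* Suppose it is $(B,v)$. If $u_0\ge\rho a$, lower $(A,u)$ to the inner pair $(a,u_0)$, and then lower $(B,v)$. This gives (A). Otherwise lower $(A,u)$ to $(u_0/\rho,u_0)$. Then $\Phi\ge Bu_0\tan\theta$, which gives (B). If $(A,u)$ is inner, argue symmetrically with $v_0\ge u_0$.

*Case 2: $u<\rho A$ and $v<\rho B$, or $A<\rho u$ and $B<\rho v$.* By (9), $\Phi\ge AB\sin\theta$ or $\Phi\ge uv\sin\theta$, respectively. Each bound is at least $au_0\tan\theta$, so (B) holds.

*Case 3: $u<\rho A$ and $B<\rho v$.* The one remaining case is symmetric to this. Put
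$$y=\frac{A-\rho u}{\sin\theta}\ge u\tan\theta,\qquad y'=\frac{v-\rho B}{\sin\theta}\ge B\tan\theta.$$
Then $(u,y)$ and $(B,y')$ are the coordinates of $Z_{k+1}$ and $Z_{l+1}$ in an orthonormal basis of the span of $Z_l,Z_k$. Substitution in (9) gives
$$\Phi=\sin\theta\,\big[(uB-yy')\cos\theta+(uy'+By)\sin\theta\big]\ge f(p,w),$$
where $p=\sqrt{uB}\ge p_0$ and $w=\sqrt{yy'}$.

The variable $(Z_{k+1}+Z_{l+1})/2$ has variance $(1+m)/2$. By the inequality of the means, $p^2+w^2\le(1+m)/2$, so $p_0\tan\theta\le w\le w_0$. The function $f$ increases in $p$ and is concave in $w$. Hence $\Phi\ge\min\{p_0^2\tan\theta,f(p_0,w_0)\}$, which gives (B) or (C).

**Step 2.** We exclude (B) and (C) using $\theta m-\Phi=\lambda(1-m)$.

For $m>0$, the function $\theta m-m^2\tan\theta$ is largest at the angle $\phi$ with $\cos^2\phi=m$. Differentiation shows that $\phi-\sin\phi\cos\phi\le\frac23\sin^2\phi\tan\phi$. Thus, also for $m=0$,

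$$\theta m-m^2\tan\theta\le\tfrac23(1-m)\sqrt{m(1-m)}\le\tfrac13(1-m). \tag{17}$$

This excludes (B).

For (C), let $\psi(\theta)=\theta m-f(p_0,w_0)$, $T=\tan\theta$ and $G=(1-m)(0.5+1.8m)$. Then
$$(1+T^2)\psi'=(2m-G)T^2-4p_0w_0T+G.$$
At the right end of the range in (C), $\psi'=(m-1)/2<0$. So $\psi$ is largest at the smallest positive root of this quadratic. There $\psi=GT/2-m(T-\arctan T)$, and the root is $T=\omega t_0$, where
$$t_0=\sqrt{\frac{1-m}{1+m}},\qquad\omega=\frac{0.5+1.8m}{\frac12\sqrt{\frac{1+3m}{1+m}}+\frac15\sqrt{\frac{m(1+9m)(5+9m)}{1+m}}}.$$

The first term of the denominator is concave in $m$. The second is at least $1.66m$, because $5-14.89m+12.11m^2>0$. Checking endpoints therefore gives $\omega\le1$ on $[0,1]$, and $\omega\le0.956$ on $[0.25,0.65]$.

Jensen's inequality gives $T-\arctan T=\int_0^T\frac{y^2}{1+y^2}dy\ge T^3/(3+1.8T^2)$. Hence
$$\frac{\psi}{1-m}\le\omega t_0\Big[\frac14+m\Big(0.9-\frac{\omega^2}{4.8+1.2m}\Big)\Big].$$
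The right side increases in $\omega\in[0,1]$. With $j(m)=t_0(0.25+0.737m)$, it is at most $0.956\,j(m)$ on $[0.25,0.65]$ and at most $j(m)$ elsewhere.

The function $j$ is unimodal. Its maximum, attained where $m^2+m=1-1/2.948$, is below $0.3583$. Both $j(0.25)$ and $j(0.65)$ are below $0.337$. So $\psi<0.343(1-m)$, which excludes (C).

**Step 3.** By (A), the function $N(\theta)=\theta m-\Phi_0(\theta)$ is at least $\lambda(1-m)$ at some point of $(0,\theta_0]$. The first expression in (9) gives
$$N'(\theta)\sin\theta=N(\theta)-m(\theta-\sin\theta)+(a-u_0)(a-v_0)/t.$$
By (17), $m(\theta-\sin\theta)\le m(\theta_0-\sin\theta_0)\le(1-m)/3$. So $N'>0$ wherever $N\ge\lambda(1-m)$. It follows that $N(\theta_0)\ge\lambda(1-m)$, which is the claim. ∎

**Theorem 5** *If $\lambda>\lambda_c$, then $\rho_{k,k-1}\to1$ for every $\eta\in[0,1]$.*

*Proof.* First we show that all correlations are nonnegative. Fix $k$. The entries $\rho_{i,j}$ with $1\le j<i\le k$ are continuous in $\lambda$ and tend to one as $\lambda\to\infty$. If one of them were not positive, there would be a parameter $\lambda'\ge\lambda$ at which their minimum is zero. As $\gamma\ge0$, Lemma 4 would apply with $m=a=u_0=v_0=0$ and give $-\lambda'\ge0$.

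Now define
$$m_d=\min_{1\le j\le d}\ \liminf_{l\to\infty}\rho_{l+j,l},$$
and suppose that $a=m_1<1$. Put $m_0=1$, $b=m_2$ and $r=\lim m_d$. Passing to a subsequence at a lag that attains $m_d$ gives a configuration with

$$\rho'=m_d,\qquad\rho\ge m_d,\qquad A,B\ge a,\qquad u\ge m_{d+1},\qquad v\ge m_{d-1}. \tag{18}$$

For $d=1$ this yields $\theta a-b\sin\theta\ge\lambda(1-a)$ for some $\theta\le\arccos a$. The left side is convex in $\theta$ and vanishes at zero. So the inequality also holds at $\arccos a$. This is (i), that is, (12) for $d=1$.

Let $d\to\infty$ in (18) along a subsequence. By Lemma 3a), we may apply Lemma 4 with $u_0=m=v_0=r$, and we obtain (ii).

For $d\ge2$, Lemma 3b) now gives $am_{d+1}\ge ar\ge m_d(1+9m_d)/10$. Lemma 4 applied to (18) proves (12) for all these $d$. Thus $(m_d)$ is a barrier for $\lambda$, contradicting $\lambda>\lambda_c$. ∎

### 4.3 Non-Convergence for $\lambda\le\lambda_c$

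**Lemma 6 (Comparison from above)** *Let $(m_d)$ be a barrier for $\lambda'\ge\lambda$. Let $0\le L\le\inf m_d$ satisfy*

$$L+m_{d+1}\ge2am_d,\qquad g_{\lambda'}(m_d)\sqrt{1+m_d}\le m_d\sqrt{1+L}\qquad(d\ge2). \tag{19}$$

*At lag $d$, suppose that $\rho,A,B,u,v$ are at least $L$ and at most $m_d,a,a,m_{d+1},m_{d-1}$, respectively. Then*
$$\frac{\lambda+\Phi}{\lambda+\theta}\le m_d-\frac{(\lambda'-\lambda)(1-m_d)}{\lambda+\theta}.$$

*Proof.* We must show that $\theta m_d-\Phi\ge\lambda'(1-m_d)$. For $d=1$ this follows from (12), because $\theta a-m_2\sin\theta$ increases in $\theta$.

For $d\ge2$ we first show that $\Phi\le\Phi_0(\theta):=\Phi_\theta(a,m_{d+1};a,m_{d-1})$. If $u-\rho A$ and $v-\rho B$ are both negative, their absolute values are at most $\rho a-L\le m_{d+1}-\rho a$. The third expression in (9) then gives the bound.

Otherwise one of $u,v$ has a nonnegative coefficient in $\Phi$, and we raise it to its upper bound. The other then has a nonnegative coefficient, since $m_{d+1}\ge am_d$, and we raise it too. As $L+a\ge2\rho a$, we have $|A-\rho u|\le a-\rho u$ and $|B-\rho v|\le a-\rho v$. The last expression in (9) gives the bound.

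Let $\theta_d=\arccos m_d\le\theta$ and $P=\frac12(a+m_{d+1})(a+m_{d-1})$. By (9) and (12), $P\le(1+m_d)g_{\lambda'}(m_d)$. Hence
$$\Phi_0(\theta)-\Phi_0(\theta_d)\le P\big(\tan\tfrac\theta2-\tan\tfrac{\theta_d}2\big)\le\frac{P(\theta-\theta_d)}{\sqrt{(1+L)(1+m_d)}}\le m_d(\theta-\theta_d).$$
Together with (12), this proves the claim. ∎

**Theorem 7** *Suppose that $\lambda\le\lambda_0$ and $\eta\in[0,1]$, or that $\lambda\le\lambda_c$ and $\eta=1$. Then $\rho_{k,k-1}\le0.714$ for all $k$.*

*For each $\lambda<\lambda_0$ there is also an $\varepsilon>0$ such that this bound holds for every finite correlation matrix with $|\rho_{k,0}|\le\varepsilon$ for $k\ge1$ whose entries satisfy (7) up to errors of at most $\varepsilon$.*

*Proof.* Given the earlier rows, (8) is an affine fixed point system for the row $(\rho_{k+1,j})_{1\le j\le k}$. The unknowns on its right side are $A$ and $u$. The absolute values of their coefficients in $\Phi$ add up to $\max\{t|B+v|,|B-v|/t\}$, or to $\sin\theta$ at lag one.

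In each case below we give a box for the correlations. Within the box this sum is smaller than $\theta$, so the system is a uniform contraction in the maximum norm. By induction on the rows, it suffices to show that (8) maps the box into itself.

**Case 1:** $\lambda\le0.14$. The box is $|\rho_{k,l}|\le1/3$, and $\gamma<0.29$. At lag one, $|\Phi|\le\frac13\sin\theta$, and otherwise $|\Phi|\le2\sqrt2/9$. In both situations $\theta/3-|\Phi|>0.096>2\lambda/3$. Hence $|\rho'|<1/3$.

**Case 2:** $0.14<\lambda\le0.3$. The box is $0\le\rho_{k,l}\le m_{k-l}$ for the second barrier in Table 1. Here $\gamma<0.41$, and (19) holds with $L=0$. So Lemma 6 gives the upper bounds. Checking the vertices of $[0,0.49]^4$ gives $\Phi\ge-0.49^2\cot\theta>-0.11$. Hence $\rho'>0$.

**Case 3:** $0.3<\lambda\le\lambda_0$. For $l\ge1$ the box is $0.16\le\rho_{k,l}\le m_{k-l}$ for the first barrier in Table 1. Condition (19) holds with $L=0.16$. Note that $\lambda/(\lambda+\pi/2)>0.1603$, so $\Phi\ge0$ implies the lower bound.

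For $l=0$ we have $\rho=u=B=\gamma<0.43$, and

$$\Phi=\gamma\,\frac{1-\gamma^2-(1-A)(1-v)}{\sin\theta}. \tag{20}$$

Thus $0\le\Phi\le\gamma\sin\theta$ and $0.1603<\rho'<0.5$.

For $l\ge1$, Lemma 6 gives the upper bounds, and $\Phi\ge0$ at lag one. At other lags, the vertices of $[0.16,0.63]^4$ give $\Phi\sin\theta\ge\min(0,\,0.2016-0.4225\rho)$. So $\Phi\ge0$ if $\rho\le0.477$. Otherwise $\Phi>-0.042$ and $\theta<1.08$, which gives $\rho'>0.18$.

**Case 4:** $\lambda_0<\lambda\le\lambda_c$ and $\eta=1$. Take a barrier for $\lambda_c$. The box is $0.39\le\rho_{k,l}\le m_{k-l}$, with the additional bound $\rho_{l+1,l}\ge0.48$ for $l\ge1$. By (16), $0.423<\gamma<0.426$, and Lemma 3 gives $r\ge0.43$.

The first condition in (19) holds with $L=0.39$, because $a\le0.714$, $b\le0.652$ and $r\ge b-0.021$. The second holds because $\ell_2(m)\le0.9m$ for $m\le0.652$. So Lemma 6 gives the upper bounds.

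For $l=0$, (20) gives $\rho'>0.49$ at lag one and $\rho'>0.39$ otherwise. For $l\ge1$ at lag one, we have $\theta\le\arccos0.48$. Thus $0.48\theta-0.39\sin\theta<0.172<0.52\lambda$, and $\rho'>0.48$.

At the other lags, $B-\rho v$ and $A-\rho u$ are at least $0.48-0.652\cdot0.714>0$. So lowering $A$ and $B$ to $0.48$ decreases $\Phi$. The coefficients of $u$ and $v$ are then positive, and we lower both to $0.39$. If $\rho'\le0.39$, Step 3 of Lemma 4 would give
$$g_\lambda(0.39)\ge0.48^2+\frac{(0.39\cdot0.52)^2}{1-0.39^2}>0.278.$$
This is false, since $g_{\lambda_0}(0.39)<0.269$.

Finally, let $\lambda<\lambda_0$. In Cases 1–3 the image of the box then stays a fixed distance from its boundary, independently of $k$ and $l$. Small entries $\rho_{k,0}$ can be replaced by zero at the cost of a small additional error in (8). So the same induction tolerates sufficiently small errors. ∎

## 5 Termination and Failure of the SN-Method

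### 5.1 Finite Termination

Theorems 2 and 5 bring the iterates close to the solution. We now show that the method then finds it exactly. Let $D^*$ be the optimal sign matrix and $z^*=z(D^*)$. For a sign matrix $D$, let $\mathcal F$ be the set of indices where it differs from $D^*$, and put $E(D)=\|z^*_{\mathcal F}\|$.

**Lemma 8** *Assume (2) and (3). For every $\delta>0$ there is an $\varepsilon>0$ with the following property. With probability at least $1-\delta-o(1)$, the SN-method stops within $20.5\log\log n+O(1)$ iterations from every $D$ with $E(D)\le\varepsilon$.*

*Proof.* Below, $C$ denotes constants depending only on $\kappa$ and $\sigma$.

For a diagonal sign matrix $\Sigma$, replacing $O$ by $\Sigma O$ replaces $z(D)$ by $\Sigma z(D)$. For each $D$, exactly one $\Sigma$ makes $D$ optimal. So every event $\mathcal E(O,D)$ that is invariant under these replacements satisfies

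$$\mathbb P(\mathcal E(O,D^*))=2^{-n}\sum_D\mathbb P(\mathcal E(O,D)). \tag{21}$$

We establish two invariant events for a fixed $D$ with $n/3\le|\mathcal I|\le2n/3$. The other terms of (21) contribute $o(1)$.

By (5), both blocks of $z(D)$ have norm at least $1/C$ with high probability. Given these norms, each coordinate has density at most $C$. Apply Markov's inequality at dyadic levels $y\le y_*$ and sum. With probability at least $1-C\sqrt{y_*}-o(1)$,

$$|\{i:|z_i(D)|\le y\}|\le n\sqrt y\qquad\text{for all }y\le y_*. \tag{22}$$

Choose $y_*$ with $C\sqrt{y_*}\le\delta$.

Next let $K=(I+SD)^{-1}S$, and let $\Delta$ be its mean over $O\in SO(n)$. The matrix $\Delta$ commutes with all diagonal sign matrices of determinant one, so it is diagonal. The matrix $I-2KD=(I-SD)(I+SD)^{-1}$ is positive definite, so $I-2\Delta D$ has positive diagonal.

An $L$-Lipschitz function on $SO(n)$, in the Frobenius metric, deviates from its mean by more than $y$ with probability at most $2e^{-ny^2/(CL^2)}$ [15, Chapter 5]. Bilinear forms of $K$ at Euclidean unit vectors are $C$-Lipschitz in $O$. Take a union bound over pairs of supports of size $j$ and $1/4$-nets on them, which involves at most $(9en/j)^{2j}$ pairs of vectors. With high probability,

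$$\|(K-\Delta)_{\mathcal F',\mathcal F}\|\le C\sqrt{\tfrac jn\log\tfrac{en}j}\le C(j/n)^{1/4}\quad\text{for all }j\le n\text{ and }|\mathcal F|,|\mathcal F'|\le j. \tag{23}$$

This event is invariant under $O\mapsto\Sigma O$, so the restriction to $SO(n)$ is harmless. By (21), we may assume (22) and (23) for $D^*$.

Consider one iteration from an arbitrary $D$, with $z=z(D)$ and $E=E(D)$. Let $\mathcal F'$ and $E'$ belong to the next sign matrix, and put $w=(D^*-D)z$. Then
$$z-z^*=Kw=(I+SD)^{-1}S(D^*-D)z^*.$$
On $\mathcal F'$ we have $|z_i^*|\le|z_i-z_i^*|$. Hence $E'\le\|z-z^*\|\le CE$ and $\|w\|\le CE$.

Since $w_i=2D^*_{ii}z_i$ on $\mathcal F$ and $w_i=0$ elsewhere,
$$\big(1-2\Delta_{ii}D^*_{ii}\mathbf 1(i\in\mathcal F)\big)z_i=z_i^*+((K-\Delta)w)_i.$$
The factor on the left is positive. So $|z_i^*|\le|((K-\Delta)w)_i|$ on $\mathcal F'$, and
$$E'\le C\,\|(K-\Delta)_{\mathcal F',\mathcal F}\|\,E.$$

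If $|\mathcal F|=fn$, then (22) gives $E^2\ge\frac f2\min(y_*,f^2/4)^2$. For small $E$ this means $f\le2E^{2/5}$, and likewise for $\mathcal F'$. By (23), for sufficiently small $\varepsilon$,
$$E'\le CE^{11/10}\le E^{21/20}\qquad\text{whenever }E\le\varepsilon.$$
After $20.5\log\log n+O(1)$ iterations we have $E\le n^{-3}$. Then $f<1/n$, so $\mathcal F$ is empty. ∎

We can now combine the preceding results.

**Theorem 9 (Sharp threshold)** *Consider a randomly rotated LCP satisfying (2) and (3), with $\kappa$ fixed. Let $\sigma_c$ be the universal constant (13), so that $0.819<\sigma_c^2<0.821$.*

a) *If $\sigma<\sigma_c$, then for each admissible start the SN-method finds the exact solution within $21\log\log n$ iterations with high probability.*

b) *If $\sigma\ge\sigma_c$ and the start is canonical, then for each fixed $k$, iteration $k$ has more than $0.24n$ infeasible indices with high probability. If $\sigma^2\ge0.821$, this holds for each admissible start.*

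*Proof.* a) The vector $z^*$ solves $z+S|z|=c$, and the map $z\mapsto S|z|$ is $s$-Lipschitz. Therefore
$$(1-s)E(D_k)\le(1-s)\|z^k-z^*\|\le\|S(D_k-D_{k-1})z^k\|\le2\|z^k-z^{k-1}\|.$$
Given $\delta$, choose $\varepsilon$ by Lemma 8. By Theorems 2 and 5, there is a fixed $k$ such that $E(D_k)\le\varepsilon$ with high probability. Apply Lemma 8 and let $\delta\to0$.

b) We have $\lambda\le\lambda_c$, and $\sigma^2\ge0.821$ implies $\lambda<\lambda_0$. The claim follows from Theorems 2 and 7, since $\frac1\pi\arccos0.714>0.24$. ∎

### 5.2 Failure for Polynomially Many Iterations

Theorem 9b) concerns a fixed number of iterations. For the following nonsymmetric ensemble we can go much further. Let $U$ be a uniform orthogonal matrix, let $c\sim N(0,(1-\sigma^2)I)$ be independent of it, and put

$$Q=(I+\sigma U)(I-\sigma U)^{-1},\qquad q=-\tfrac12(Q+I)c. \tag{24}$$

The matrix $Q$ is positive definite, with conditioning bounded in terms of $\sigma$. Equation (4) holds with $\tau=1$ and $S=\sigma U$.

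**Theorem 10** *Fix $\sigma^2\in[0.821,1)$, and start the SN-method on (24) from a uniformly random active set. With high probability, each of the first $T=\lfloor\sqrt n/\log n\rfloor$ iterations has more than $0.24n$ infeasible indices.*

*Proof.* Take $z^0$ standard Gaussian and independent of the data.

**Step 1.** We show that no entry of $z^1,\dots,z^T$ is too small. Fix $U$ and $z^0$. Let $p_k$ be the probability that some entry of $z^1,\dots,z^k$ has absolute value below $n^{-4k}$.

Write $c=\sqrt{1-\varepsilon^2}\,c'+\varepsilon c''$, where $c',c''$ are independent copies of $c$ and $\varepsilon=n^{3-4k}$. Except with probability $p_{k-1}$, all entries of the first $k-1$ iterates for $c'$ have absolute value at least $n\varepsilon$. If also $\|c''\|\le2$, the term $\varepsilon c''$ changes these entries by at most $2\varepsilon\sqrt n/(1-\sigma)$. So for large $n$, the vectors $c$ and $c'$ produce the same $D_{k-1}$.

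Given $c'$ and the matrix $D_{k-1}$ it produces, each entry of $(I+\sigma UD_{k-1})^{-1}c$ is Gaussian with standard deviation at least $\varepsilon\sqrt{1-\sigma^2}/2$. Hence $p_k\le p_{k-1}+O(n^{-2})$, and $p_T\to0$.

**Step 2.** Replace each inverse in (4) by $O(T\log n)$ terms of its Neumann series, so that the error in each entry is below $n^{-4T}$. By Step 1, this reproduces $D_0,\dots,D_T$ with high probability. It uses $M=O(T^2\log n)=o(n)$ products with $U$.

Orthonormalize the vectors to which $U$ is applied, in order. By the conditioning described in Subsection 3.2, their images can be realized as the Gram–Schmidt vectors of independent standard Gaussian vectors $h_1,\dots,h_M$. These are independent of $c$ and $z^0$. For $k\ge1$, the vector $z^k-c$ is therefore within $n^{-4T}$ of their span.

The Gaussian matrix $G=[z^0,\,c/\sqrt{1-\sigma^2},\,h_1,\dots,h_M]$ satisfies $\|G^\top G/n-I\|\to0$ in probability. So $\langle z^k,z^0\rangle$ and $\langle z^k-c,c\rangle$ are $o(1)$, uniformly for $1\le k\le T$. Since $U$ is orthogonal, (4) gives

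$$\langle z^{k+1},z^{l+1}\rangle=1-\sigma^2+\sigma^2\langle D_kz^{k+1},D_lz^{l+1}\rangle+o(1), \tag{25}$$

uniformly for $k,l<T$. Taking $k=l$ shows that $\|z^{k+1}\|=1+o(1)$.

**Step 3.** For a bounded Lipschitz function on $\mathbb R^4$, consider its average over the rows of $G[a_1,\dots,a_4]$. By Hoeffding's inequality and a net of size $e^{O(M)}$, this average differs from its Gaussian expectation by $o(1)$, uniformly over bounded coefficient vectors $a_i$. Second moments converge uniformly as well, because $G^\top G/n\to I$.

These two facts give uniform convergence in the quadratic Wasserstein distance. Every quadruple of iterates therefore has an empirical law within $o(1)$ of the centred Gaussian law with the same Gram matrix.

The function $\operatorname{sgn}(y_1)\operatorname{sgn}(y_2)y_3y_4$ has quadratic growth and is almost surely continuous under every Gaussian law with unit variances. So (25) shows that the empirical correlations satisfy (7) with uniformly vanishing errors. By Theorem 7, consecutive iterates have correlation at most $0.714$. By the same Gaussian approximation, their signs differ on a proportion at least $\frac1\pi\arccos0.714-o(1)$ of the indices. ∎

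## 6 Conclusion

For randomly rotated positive definite LCPs with bounded conditioning, the SN-method has a universal threshold $\sigma_c^2\approx0.82$. Below it, the method needs no safeguard and stops in $O(\log\log n)$ iterations from each admissible start, with high probability. At and above it, the canonical start leaves a fixed proportion of the variables infeasible at every fixed iteration. This agrees qualitatively with the experiments in [10], although those sparse instances with planted solutions lie outside our model.

Two points remain open. For $\sigma_c^2\le\sigma^2<0.821$, Theorem 9 asserts failure only for the canonical start. The polynomial lower bound is proved only for the ensemble (24), and we expect it to hold for symmetric matrices as well. It would also be useful to analyse the recursive method of [10] above the threshold, where a safeguard matters most.
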